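# A Short Proof of Exact Vectorization for Polytope-valued Problems with a Fixed Constraint Matrix and a Polyhedral Ordering Cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider set-valued optimization problems whose image sets are nonempty polytopes $\{y \mid Ay \leqslant b(x)\}$ with a fixed matrix $A$, and whose ordering cone is polyhedral, pointed, and solid. Eichfelder, Gerlach, Quintana, and Rocktäschel proved that such a problem has the same weakly minimal solutions as a multi-objective problem formed from finitely many extremal value functions. Their theorem covers the lower-type less, the upper-type less, and the set less relation, and its proof rests on Fourier–Motzkin elimination. We give a short, self-contained proof of the full theorem by choosing at most one linear functional for each pattern of active constraints. The argument needs no elimination, no Farkas lemma, and no form of the Minkowski–Weyl theorem.

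**Keywords:** set-valued optimization, vectorization, polytope-valued map, active constraints

**Mathematics subject classifications (MSC 2020):** 49J53, 52B11, 90C29

## 1 Introduction

The set approach to set-valued optimization ranks feasible points by an order relation between their image sets, see [9, 11]. Vectorization expresses this ranking through real-valued functions, so that methods for multi-objective problems become applicable. An overview is given in [14].

For convex compact image sets, Jahn [6] described the usual set relations by the minima and maxima of all linear functionals in the dual cone. Eichfelder and Rocktäschel [3] retained finitely many of these functionals and obtained approximating multi-objective problems. A second scheme, which permits nonconvex image sets, is due to Eichfelder, Quintana, and Rocktäschel [2]. The two schemes are compared by Eichfelder, Gerlach, Quintana, and Rocktäschel in [1]. Their main result on polytope-valued maps, [1, Theorem 3.21], states that a suitable finite selection of functionals reproduces the weakly minimal solutions exactly. It assumes that the ordering cone $C$ is polyhedral, pointed, and solid, and that the image sets are nonempty polytopes $F(x)=\{y \mid Ay\leqslant b(x)\}$ with a common matrix $A$.

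The difficulty is that a single finite selection has to serve all $x$. In [1], this is achieved by constructing inequality descriptions of $F(x)\pm C$ whose matrices do not depend on $x$. The construction lifts the problem to twice the dimension and follows the coefficients through an induction over Fourier–Motzkin steps. Two further lemmata show that the resulting rows are not all zero and lie, up to sign, in the dual cone. One can shorten this route by quoting that linear images of polyhedral cones are polyhedral, but the work then lies in the quoted theorem, see Remark 3.4.

We avoid this construction. Each pattern of active constraints of $F(x)$ and $C$ determines a convex cone of feasible directions. For each such cone other than the whole space, we choose any one half-space through the origin that contains it. A minimization along a line shows that the normals of these half-spaces suffice. There are finitely many of them, independent of $x$, because there are finitely many patterns.

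The ingredients are classical. Deriving a finite half-space description from finiteness of the local or facial structure is a standard idea in convexity, see [13, Theorem 19.1] and also [10]. Uniformity in the right-hand side through finitely many subsets of rows is familiar from Hoffman's error bound [5]. Shifting a point along an interior direction of $C$ is the scalarization device of Pascoletti and Serafini [12] and of Gerth and Weidner [4]. Our contribution is to combine these ideas into a direct proof of the theorem of [1].

Section 2 fixes the setting, Section 3 contains the proof and compares it with the other routes, and Section 4 concludes.

## 2 Preliminaries

We write $[p]:=\{1,\dots,p\}$, denote the $i$-th row of a matrix $A$ by $A_i$, and use the Euclidean norm. All cones contain the origin. Our terminology follows [1].

**Assumption 1** *The cone $C=\{c\in\mathbb{R}^m \mid Mc\geqslant 0\}$, where $M\in\mathbb{R}^{q\times m}$, is pointed and solid, that is, $C\cap(-C)=\{0\}$ and $\operatorname{int}(C)\neq\varnothing$. A vector $k\in\operatorname{int}(C)$ is fixed.*

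The unit vectors of the dual cone form the set

$$C^\star_{\|\cdot\|}:=\{\ell\in\mathbb{R}^m \mid \|\ell\|=1,\ \ell^\top c\geqslant 0 \text{ for all } c\in C\}.$$

Recall that $C+\operatorname{int}(C)\subseteq\operatorname{int}(C)$, and that $\ell^\top c>0$ for $\ell\in C^\star_{\|\cdot\|}$ and $c\in\operatorname{int}(C)$.

**Definition 2.1** *Under Assumption 1, the strict lower-type less, upper-type less, and set less relations between sets $P,Q\subseteq\mathbb{R}^m$ are given by*

$$\begin{aligned}
P\prec^l_C Q &:\Longleftrightarrow Q\subseteq P+\operatorname{int}(C),\\
P\prec^u_C Q &:\Longleftrightarrow P\subseteq Q-\operatorname{int}(C),\\
P\prec^s_C Q &:\Longleftrightarrow P\prec^l_C Q \text{ and } P\prec^u_C Q.
\end{aligned}$$

The next assumption collects the hypotheses of [1, Theorem 3.21], except for the closedness of $\Omega$, which is not needed. No regularity of $b$ is required.

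**Assumption 2** *Assumption 1 holds, $\Omega\subseteq\mathbb{R}^n$ is nonempty, $A\in\mathbb{R}^{r\times m}$, and $b\colon\mathbb{R}^n\to\mathbb{R}^r$. For every $x\in\Omega$, the map $F\colon\mathbb{R}^n\rightrightarrows\mathbb{R}^m$ has the value*

$$F(x)=\{y\in\mathbb{R}^m \mid Ay\leqslant b(x)\},$$

*and this set is nonempty and compact.*

For $\diamondsuit\in\{l,u,s\}$, we denote by $(\mathcal{SP}^\diamondsuit)$ the problem of minimizing $F$ over $\Omega$ with respect to the set relation of type $\diamondsuit$. Finite sets $\mathcal{L},\mathcal{U}\subseteq C^\star_{\|\cdot\|}$, not both empty, define the multi-objective problem of [3],

$$\min_{x\in\Omega} f_{\mathcal{L},\mathcal{U}}(x),\qquad
f_{\mathcal{L},\mathcal{U}}(x):=\left(\Big(\min_{y\in F(x)}\ell^\top y\Big)_{\ell\in\mathcal{L}},\ \Big(\max_{y\in F(x)}\ell^\top y\Big)_{\ell\in\mathcal{U}}\right). \tag{$\mathrm{MOP}_{\mathcal{L},\mathcal{U}}$}$$

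Inequalities between vectors, including strict ones, are meant in every component.

**Definition 2.2** *Suppose that Assumption 2 holds. A point $\bar x\in\Omega$ is a weakly minimal solution*

*(i) of $(\mathcal{SP}^\diamondsuit)$ if no $x\in\Omega$ satisfies $F(x)\prec^\diamondsuit_C F(\bar x)$;*

*(ii) of $(\mathrm{MOP}_{\mathcal{L},\mathcal{U}})$ if no $x\in\Omega$ satisfies $f_{\mathcal{L},\mathcal{U}}(x)<f_{\mathcal{L},\mathcal{U}}(\bar x)$.*

*We write $\operatorname{wargmin}(\mathcal{SP}^\diamondsuit)$ and $\operatorname{wargmin}(\mathrm{MOP}_{\mathcal{L},\mathcal{U}})$ for the sets of these points.*

We use the textbook fact that a convex cone other than $\mathbb{R}^m$, closed or not, lies in a half-space [13, Corollary 11.7.3]. For completeness, we include the usual nearest-point proof in the case that we need.

**Proposition 2.3** *Suppose that Assumption 1 holds and that $K$ is a convex cone with $C\subseteq K\subsetneq\mathbb{R}^m$. Then some $\ell\in C^\star_{\|\cdot\|}$ satisfies $\ell^\top v\geqslant 0$ for all $v\in K$.*

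*Proof.* If $K$ met $-\operatorname{int}(C)$, then $K\supseteq K+\operatorname{int}(C)$ would contain a neighborhood of $0$ and so equal $\mathbb{R}^m$. Hence $-k\notin\operatorname{cl}(K)$, and a point $w$ of least norm in $\{k\}+\operatorname{cl}(K)$ is nonzero. For $v\in K$ and $\lambda>0$, this set also contains $w+\lambda v$, so $\|w+\lambda v\|^2\geqslant\|w\|^2$. Expanding, dividing by $\lambda$, and letting $\lambda\downarrow0$ gives $w^\top v\geqslant0$. As $C\subseteq K$, we can take $\ell:=w/\|w\|$. □

## 3 Finite Dimensional Vectorization by Active Constraints

We first treat the lower-type less relation. The other two relations will follow by a reflection.

**Lemma 3.1** *Suppose that Assumption 2 holds. There is a set $\mathcal{L}\subseteq C^\star_{\|\cdot\|}$ with $1\leqslant|\mathcal{L}|\leqslant 2^{r+q}$, depending only on $A$ and $M$, such that for every $x\in\Omega$ and every nonempty compact $Q\subseteq\mathbb{R}^m$,*

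$$F(x)\prec^l_C Q\quad\Longleftrightarrow\quad \min_{y\in F(x)}\ell^\top y<\min_{z\in Q}\ell^\top z\ \text{ for all }\ell\in\mathcal{L}. \tag{3.1}$$

*Proof.* For $I\subseteq[r]$ and $J\subseteq[q]$, the set

$$K_{I,J}:=\{d\in\mathbb{R}^m \mid A_id\leqslant0 \text{ for all } i\in I\}+\{h\in\mathbb{R}^m \mid M_jh\geqslant0 \text{ for all } j\in J\}$$

is a convex cone containing $C$. Whenever $K_{I,J}\neq\mathbb{R}^m$, choose by Proposition 2.3 one vector $\ell_{I,J}\in C^\star_{\|\cdot\|}$ that is nonnegative on $K_{I,J}$. Let $\mathcal{L}$ consist of these at most $2^{r+q}$ vectors. Since the image sets are nonempty and bounded, $Ad\leqslant0$ forces $d=0$. Thus $K_{[r],[q]}=C\neq\mathbb{R}^m$, and $\mathcal{L}$ is nonempty.

If $F(x)\prec^l_C Q$ and $\ell\in\mathcal{L}$, then a minimizer of $\ell$ over $Q$ has the form $y+c$ with $y\in F(x)$ and $c\in\operatorname{int}(C)$. The strict inequality in (3.1) follows from $\ell^\top c>0$.

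Now suppose that $F(x)\prec^l_C Q$ fails. Take $z\in Q$ with $z\notin F(x)+\operatorname{int}(C)$, and consider

$$T:=\{t\in\mathbb{R} \mid z+tk\in F(x)+C\}.$$

This set is closed because $F(x)$ is compact and $C$ is closed. Since $k\in\operatorname{int}(C)$, it contains all large $t$, and by the choice of $z$ it contains no negative $t$. So it has a least element $\bar t\geqslant0$. Write

$$z+\bar t k=\bar y+\bar c\qquad\text{with } \bar y\in F(x),\ \bar c\in C,$$

and let $I:=\{i \mid A_i\bar y=b_i(x)\}$ and $J:=\{j \mid M_j\bar c=0\}$ be the active index sets.

We claim that $-k\notin K_{I,J}$. Otherwise $-k=d+h$ with $d$ and $h$ as in the definition of $K_{I,J}$. The constraints outside $I$ and $J$ hold strictly at $\bar y$ and $\bar c$, so $\bar y+\varepsilon d\in F(x)$ and $\bar c+\varepsilon h\in C$ for small $\varepsilon>0$. Adding these points gives $\bar t-\varepsilon\in T$, a contradiction.

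Hence $\ell:=\ell_{I,J}\in\mathcal{L}$ is defined. For any $y\in F(x)$, we have $A_i(y-\bar y)\leqslant0$ for $i\in I$ and $M_j(-\bar c)=0$ for $j\in J$. Therefore $(y-\bar y)-\bar c\in K_{I,J}$, and

$$\ell^\top y\ \geqslant\ \ell^\top(\bar y+\bar c)\ =\ \ell^\top z+\bar t\,\ell^\top k\ \geqslant\ \ell^\top z.$$

As $z\in Q$, the strict inequality in (3.1) fails for this $\ell$. □

We can now prove [1, Theorem 3.21]. The existence of finite sets $\mathcal{L},\mathcal{U}$ satisfying (3.3) below is what [1, Definition 3.13] calls the weakly minimal finite dimensional vectorization property (wFDVP). We also record the equivalence (3.2), which is implicit in the proof given there.

**Theorem 3.2** *Suppose that Assumption 2 holds and that $\diamondsuit\in\{l,u,s\}$. There are finite sets $\mathcal{L},\mathcal{U}\subseteq C^\star_{\|\cdot\|}$, not both empty, with $\mathcal{U}=\varnothing$ if $\diamondsuit=l$ and $\mathcal{L}=\varnothing$ if $\diamondsuit=u$, such that for all $x,\bar x\in\Omega$,*

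$$F(x)\prec^\diamondsuit_C F(\bar x)\quad\Longleftrightarrow\quad f_{\mathcal{L},\mathcal{U}}(x)<f_{\mathcal{L},\mathcal{U}}(\bar x). \tag{3.2}$$

*In particular,*

$$\operatorname{wargmin}(\mathcal{SP}^\diamondsuit)=\operatorname{wargmin}(\mathrm{MOP}_{\mathcal{L},\mathcal{U}}). \tag{3.3}$$

*Each of the two sets has at most $2^{r+q}$ elements and is independent of $b$ and $\Omega$.*

*Proof.* The map $-F$ also satisfies Assumption 2, with $-A$ in place of $A$. Let $\mathcal{L}_0$ and $\mathcal{U}_0$ be the sets that Lemma 3.1 provides for $F$ and $-F$, respectively. Then

$$F(x)\prec^l_C F(\bar x)\ \Longleftrightarrow\ f_{\mathcal{L}_0,\varnothing}(x)<f_{\mathcal{L}_0,\varnothing}(\bar x).$$

By Definition 2.1 and the identity $\min_{y\in -F(x)}\ell^\top y=-\max_{y\in F(x)}\ell^\top y$, we also get

$$F(x)\prec^u_C F(\bar x)\ \Longleftrightarrow\ -F(\bar x)\prec^l_C -F(x)\ \Longleftrightarrow\ f_{\varnothing,\mathcal{U}_0}(x)<f_{\varnothing,\mathcal{U}_0}(\bar x).$$

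So (3.2) holds for $\diamondsuit=l,u,s$ with $(\mathcal{L},\mathcal{U})$ equal to $(\mathcal{L}_0,\varnothing)$, $(\varnothing,\mathcal{U}_0)$, and $(\mathcal{L}_0,\mathcal{U}_0)$, respectively. Definition 2.2 then gives (3.3). □

The inequality description that serves as the starting point in [1] is a by-product here.

**Corollary 3.3** *Suppose that Assumption 2 holds, and let $\mathcal{L}$ be as in Lemma 3.1. For every $x\in\Omega$,*

$$F(x)+C=\Big\{z\in\mathbb{R}^m \ \Big|\ \ell^\top z\geqslant\min_{y\in F(x)}\ell^\top y \text{ for all }\ell\in\mathcal{L}\Big\}.$$

*Proof.* The inclusion "$\subseteq$" follows from $\mathcal{L}\subseteq C^\star_{\|\cdot\|}$. If $z$ belongs to the right-hand side, then (3.1) with $Q=\{z+\varepsilon k\}$ gives $z+\varepsilon k\in F(x)+C$ for all $\varepsilon>0$. Since $F(x)+C$ is closed, it contains $z$. □

**Remark 3.4** *The proof of Theorem 3.2 dispenses with [1, Lemmata 3.18–3.20], with the treatment of zero and repeated rows, and with a separate argument for the upper-type less relation.*

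*Polyhedral theory offers another way to shorten the proof in [1]. One has $z\in F(x)+C$ if and only if $b(x)-Az$ lies in the fixed cone $\mathbb{R}^r_+-\{Ac \mid c\in C\}$, so a finite inequality description of this cone yields a common matrix for all $x$. The existence of such a description, however, is exactly what elimination or the Minkowski–Weyl theorem provides. The dual version of this route needs a Farkas-type theorem together with the finite generation of a cone of multipliers; see [7] and [8], respectively, for proofs of these two tools.*

*Our proof uses none of these results. It does not even use that the cones $K_{I,J}$ are polyhedral or closed, since one arbitrary half-space for each of them is enough.*

## 4 Conclusions

For nonempty polytope values with a fixed constraint matrix and a pointed, solid, polyhedral ordering cone, exact finite vectorization of the weakly minimal solutions follows from choosing at most one functional per pattern of active constraints. The only tool required is the attainment of minima, once for a norm and once along a line. We have not tried to minimize the number of objectives: the bound $2^{r+q}$ counts all patterns, and many of them may be redundant.
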